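# THE NUMBER OF NEW VARIABLES NEEDED TO TRANSFORM A RATIONAL PROGRAM INTO A QUADRATIC ONE

Claude

*Autonomous unpublished manuscript*

A rationally constrained rational programming (RCRP) problem can be rewritten exactly as a convex quadratically constrained quadratic program with one additional separable reverse convex constraint. We determine how many new variables this requires. Consider problems in $n$ variables and of fixed degree $m\ge3$, with a compact feasible set and at most $n$ active constraints at each feasible point. The worst case over this class is shown to be $\Theta(n^{\lfloor m/3\rfloor+1})$, although the total number of constraints is unrestricted. For a polynomial objective over a box the worst case is $\Theta(n^{\lceil m/3\rceil})$, whereas monomial substitution needs at least of order $n^{m/2}$ variables. The lower bounds hold for every exact quadratic reformulation, however numerous or degenerate its constraints. For a cubic objective over a box, the least number of new variables equals the real slice rank of the cubic part.

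KEYWORDS: Global optimization; Quadratic reformulation; Reverse convex; Lower bounds.

## I. INTRODUCTION

Polynomial and rational programs are often solved globally by first making them quadratic. Manousiouthakis and Sourlas (1992) showed that this can be done exactly, and that all nonconvexity can then be collected in one separable concave constraint. The price is an increase in dimension. Their transformation gives a name to every nonlinear monomial, so a polynomial problem of degree $m$ in $n$ variables acquires $\binom{n+m}{m}-n-1$ new variables.

A standard economy, which goes back to Shor (1987), is to name only the monomials of degree at most $\lceil m/2\rceil$. Other substitution schemes were studied by Sherali and Tuncbilek (1997), Dalkiran and Ghalami (2018), and González-Rodríguez and Naoum-Sawaya (2024). All such schemes meet a square root barrier. A quadratic function of $T$ monomials contains $O(T^2)$ monomials, so a dense objective forces $T=\Omega(n^{m/2})$.

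Square roots are also the true answer in two neighboring problems. Anthony, Boros, Crama and Gruber (2017) proved that unconstrained quadratic reformulations of functions of binary variables need of order $2^{n/2}$ auxiliary variables in the worst case, and $n^{m/2}$ in fixed degree $m$. Paterson and Stockmeyer (1973) and Lovett (2011) obtained square root laws for the number of multiplications needed to evaluate a polynomial.

None of these lower bounds applies to a general continuous reformulation. There the new variables need not be given by formulas. They may be determined only through an inner minimization, subject to arbitrarily many inequalities that satisfy no constraint qualification. To our knowledge, the optimal number of variables in this setting has not been determined before.

This paper shows that the answer follows a cube root law. For $0\le\kappa\le n$, put

$$
\Psi(n,m,\kappa)=\begin{cases}(\kappa+1)\,n^{m/3}&\text{if 3 divides } m,\\ n^{\lceil m/3\rceil}&\text{otherwise.}\end{cases}
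$$

For fixed $m\ge 3$ and large $n$, the worst case over compact problems with at most $\kappa$ nonquadratic constraints active at any feasible point is $\Theta(\Psi)$ (Theorems 1 and 2). For a polynomial objective over a box, Theorem 3 gives bounds that are uniform in $n$ and $m$, and Theorem 4 gives the exact number for every cubic.

The lower bounds adapt three known ideas. These are generic perturbation of optimality conditions (Spingarn and Rockafellar, 1979), perturbation of a singular implicit equation before expanding its solution (Bürgisser, 2004), and cutting a computation at intermediate degrees (Hyafil, 1979).

## II. EQUIVALENT PROBLEMS WITH FEW VARIABLES

We retain the problem labels of Manousiouthakis and Sourlas. The RCRP problem is

$$
\min_{z\in\mathbb R^n}\ \frac{f^0(z)}{g^0(z)}\qquad\text{subject to}\qquad \frac{f^j(z)}{g^j(z)}\le0,\quad j=1,\dots,k, \tag{P1}
$$

where $f^j,g^j$ are real polynomials of degree at most $m$. All denominators are required to be nonzero at a feasible point. A constraint is called *quadratic* if $g^j=1$ and $\deg f^j\le2$.

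The quadratically constrained quadratic program is

$$
\min_{z\in\mathbb R^n,\ w\in\mathbb R^N}\ q_0(z,w)\qquad\text{subject to}\qquad q_i(z,w)\le0,\quad i=1,\dots,l, \tag{P3}
$$

where $\deg q_i\le2$. Equations are written as pairs of inequalities. Such a problem has the form (P4) if $q_0,\dots,q_{l-1}$ are convex and $q_l$ is concave and separable.

We call (P3) an *exact reformulation* of (P1) *with $N$ new variables* if:

(i) $z$ is feasible for (P1) if and only if $(z,w)$ is feasible for (P3) for some $w$;

(ii) for each such $z$, the minimum of $q_0(z,w)$ over the feasible $w$ is attained and equals $f^0(z)/g^0(z)$.

No restriction is placed on $l$ or on the real coefficients. For a polynomial $f$, let $\nu(f)$ be the least $N$ for the problem of minimizing $f$ over $[-1,1]^n$.

Let $\mathcal C(n,m,\kappa)$ be the class of problems (P1) that have a compact feasible set and at most $\kappa$ active nonquadratic constraints at each feasible point. In particular, $\mathcal C(n,m,n)$ contains every compact problem whose active constraint gradients are everywhere linearly independent.

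**Theorem 1:**
*Let $m\ge3$, $a=\lceil m/3\rceil$ and $a'=m-2a$. Suppose that (P1) has at most $\kappa$ nonquadratic constraints in all, or that it belongs to $\mathcal C(n,m,\kappa)$. Then it has an exact reformulation of the form (P4) with at most*

$$
\binom{n+a}{a}+(\kappa+1)\left[2\binom{n+a'-1}{a'}+3\right] \tag{1}
$$

*new variables. For fixed $m$ and $\kappa\le n$, this is $O(\Psi(n,m,\kappa))$.*

**Proof:**

*Step 1: One polynomial.* Call a pair $A'\subseteq A$ of finite sets of monomials *admissible* if:

- $A$ contains $1,z_1,\dots,z_n$, and each other member of $A$ is a product of two nonconstant members;
- each monomial of degree at most $m$ belongs to one of the product sets $AA$ and $A'AA$.

Introduce one variable for each nonlinear member of $A$, defined by a quadratic product equation. Write $y_\mu$ for the quantity that represents $\mu\in A$. Any polynomial $f$ of degree at most $m$ can then be written

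$$
f=\pi_0(y)+\sum_{\mu\in A'}y_\mu\,\pi_\mu(y),
$$

where $\pi_0$ and the $\pi_\mu$ have degree at most two. Introduce variables $s_\mu$ by the quadratic equations $s_\mu=\pi_\mu(y)$. Now $f=\pi_0(y)+\sum y_\mu s_\mu$ is quadratic. In particular,

$$
\nu(f)\le |A|-n-1+|A'|. \tag{2}
$$

For the present theorem, let $A$ consist of the monomials of degree at most $a$, and $A'$ of those of degree exactly $a'$. Note that $0\le a'\le a$. A monomial of degree at most $2a$ lies in $AA$. Any other monomial of degree at most $m$ has a divisor of degree $a'$, and the quotient has degree at most $2a$. The pair is therefore admissible.

*Step 2: At most $\kappa$ nonquadratic constraints.* The variables $y$ are shared by all polynomials. For the objective and for each nonquadratic constraint, apply Step 1 to the numerator and the denominator. Add three variables through the equations

$$
\phi_j=f^j,\qquad \psi_j=g^j,\qquad \psi_j\theta_j=1,
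$$

all of which are now quadratic. The last equation excludes a zero denominator, and the ratio equals $\phi_j\theta_j$. This is an exact reformulation with at most

$$
N_0=|A|-n-1+(\kappa+1)(2|A'|+3)
$$

new variables. Its feasible set is the graph of a continuous map on the feasible set of (P1).

*Step 3: At most $\kappa$ active constraints.* Let the feasible set $S$ be compact; we may assume it is nonempty. Around each point of $S$ choose a closed ball on which no denominator vanishes and on which every constraint inactive at the center holds. The interiors of finitely many of these balls $\Omega_1,\dots,\Omega_L$ cover $S$.

The set $S\cap\Omega_\ell$ is described by quadratic constraints and at most $\kappa$ others. Apply Step 2 to each of these $L$ problems. Use the same vector $x\in\mathbb R^{n+N_0}$ and the same objective $\phi_0\theta_0$ each time, and fix unused coordinates at zero. This gives compact sets

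$$
T_\ell=\{x:\ q_{\ell i}(x)\le0\text{ for all }i\}.
$$

Choose a closed ball $X$ containing all of them, and a number $\Lambda\ge0$ that bounds every $q_{\ell i}$ on $X$. With one more variable $\zeta$, impose

$$
\begin{aligned}
&x\in X,\qquad 1\le\zeta\le L,\\
&(\zeta-\ell)(\zeta-\ell-1)\ge0,&&\ell=1,\dots,L-1,\\
&q_{\ell i}(x)\le\Lambda(\zeta-\ell)^2,&&\text{for all }\ell,i.
\end{aligned}
$$

These constraints force $\zeta\in\{1,\dots,L\}$. For $\zeta=\ell$ they say exactly that $x\in T_\ell$. The reformulation is therefore exact.

*Step 4: The form (P4).* We use the usual difference-of-convex device. Let $x$ now denote all variables, and choose $\gamma$ so that every $q_i+\gamma\|x\|^2$, including the one for $i=0$, is convex. Replace $q_i$ by $q_i+\gamma(\|x\|^2-t)$ and add

$$
\|x\|^2-t\le0,\qquad t-\|x\|^2\le0 .
$$

Only the last constraint is nonconvex, and it is concave and separable. The number of new variables is at most $N_0+2$, which is bounded by (1).

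Finally, (1) is $O(n^a+(\kappa+1)n^{a'})$. Here $a'=a$ if 3 divides $m$, and $a'\le a-1$ otherwise. ∎

*Remark 1:* By Step 4, the least numbers of new variables for the forms (P3) and (P4) differ by at most one. We prove the lower bounds for the more general form (P3).

## III. LOWER BOUNDS FOR ALL EXACT REFORMULATIONS

Fixing some of the variables of (P3) gives a parametric problem

$$
\min_{\xi\in\mathbb R^r}\ q_0(u,\xi)\qquad\text{subject to}\qquad q_i(u,\xi)\le0,\quad i=1,\dots,l, \tag{3}
$$

where $u\in\mathbb R^d$ and each $q_i$ has degree at most two in $(u,\xi)$. We say that (3) *produces* a polynomial map $F:\mathbb R^d\to\mathbb R^K$ if there are a nonempty open box $U$ and a polynomial map $Q$ of degree at most two with the following property. For every $u\in U$, problem (3) has a minimizer, and all its minimizers satisfy $Q(u,\xi)=F(u)$.

We use four standard facts of real algebraic geometry (Bochnak, Coste and Roy, 1998).

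**(S1)** Sets defined by first order formulas in polynomial inequalities are semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial, and so has measure zero.

**(S2)** The closure of a polynomial image of $\mathbb R^\Delta$ is semialgebraic of dimension at most $\Delta$.

**(S3)** A semialgebraic map is continuous on each piece of some finite semialgebraic partition of its domain. A semialgebraic function of one variable has one-sided limits in $[-\infty,\infty]$.

**(S4)** If $U\times(0,\varepsilon_0)$ is partitioned into finitely many semialgebraic sets, one of them contains $U'\times(0,\varepsilon')$ for some nonempty open box $U'$ and some $\varepsilon'>0$. (Take the lowest band above an open cell in a cylindrical decomposition.)

The first lemma removes degeneracy and discards all but $r$ constraints.

**Lemma 1:**
*Suppose that (3) produces $F$, and fix $m$. After one constraint $\|\xi\|^2\le\rho^2$ is appended, there exist a point $u_0$, vectors $b,c$, and a set $I$ of at most $r$ constraint indices with the following property. For every small $\varepsilon>0$, the system*

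$$
\nabla_\xi q_0+\sum_{i\in I}\lambda_i\nabla_\xi q_i=\varepsilon c,\qquad q_i=\varepsilon b_i\quad(i\in I) \tag{4}
$$

*has an analytic solution $(\xi_\varepsilon(u),\lambda_\varepsilon(u))$ near $u_0$ such that:*

*(a) the Jacobian of (4) with respect to $(\xi,\lambda)$ is nonsingular along this solution;*

*(b) the Taylor coefficients at $u_0$, of order at most $m$, of $Q(u,\xi_\varepsilon(u))-F(u)$ and of $\varepsilon\xi_\varepsilon(u)$ tend to zero as $\varepsilon\downarrow0$.*

**Proof:**

*Step 1: Compactness.* For each positive integer $\rho$, consider the semialgebraic set of $u\in U$ for which some minimizer has norm at most $\rho$. These sets cover $U$, so one of them has interior points by (S1). Shrink $U$ into it and append the corresponding ball constraint. The problem still produces $F$.

*Step 2: A regular perturbation.* For fixed $u$ and an index set $I$, consider the maps

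$$
\xi\mapsto q_I(u,\xi),\qquad (\xi,\lambda)\mapsto\Big(\nabla_\xi q_0+\sum_{i\in I}\lambda_i\nabla_\xi q_i,\ \ q_I\Big).
$$

Call $(u,b,c)$ *bad* if, for some $I$, either $b_I$ is a critical value of the first map or $(c,b_I)$ is a critical value of the second. The bad set is semialgebraic, and it has measure zero by the theorems of Sard and Fubini. It therefore lies in the zero set of a nonzero polynomial $P$.

Fix $b>0$ and $c$ with $P(\cdot,b,c)\not\equiv0$. Then $P(u,\varepsilon b,\varepsilon c)$ is a nonzero polynomial in $(u,\varepsilon)$. By (S4), we may assume it has no zero on $U\times(0,\varepsilon_0)$.

*Step 3: Convergence of values.* Let $\xi_\varepsilon(u)$ be the lexicographically least solution of

$$
\min_\xi\ q_0(u,\xi)-\varepsilon c^T\xi\qquad\text{subject to}\qquad q_i(u,\xi)\le\varepsilon b_i\ \text{ for all } i .
$$

The feasible sets are compact, uniformly bounded, and contain the unperturbed feasible set. Thus $\xi_\varepsilon(u)$ exists, and it is semialgebraic in $(u,\varepsilon)$.

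For fixed $u$, every cluster point of $\xi_\varepsilon(u)$ as $\varepsilon\downarrow0$ is feasible for (3). Comparison with a minimizer of (3) shows that it is also optimal. Hence, for each $u\in U$,

$$
Q(u,\xi_\varepsilon(u))-F(u)\to0,\qquad \varepsilon\xi_\varepsilon(u)\to0. \tag{5}
$$

*Step 4: The optimality conditions.* Let $I$ be the active set at $\xi_\varepsilon(u)$. By Step 2 the active gradients are linearly independent. Hence $|I|\le r$, and there are unique multipliers $\lambda_\varepsilon(u)$ satisfying (4). Step 2 also gives (a).

By (S3) and (S4), we may assume that $I$ is constant and that the solution is continuous on $U\times(0,\varepsilon_0)$. By the implicit function theorem it is then analytic there.

*Step 5: Convergence of derivatives.* Let $g(u,\varepsilon)$ be analytic and semialgebraic on $U\times(0,\varepsilon_0)$, with $g\to0$ pointwise as $\varepsilon\downarrow0$. We claim that $\partial g/\partial u_i\to0$ pointwise on a smaller box. For positive integers $j$, let

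$$
E_j^\pm=\{u\in U:\ \pm\,\partial g/\partial u_i\ge1/j\ \text{ for all }0<\varepsilon<\varepsilon_0/j\}.
$$

Suppose $E_j^\pm$ contained a segment $[u,u']$ parallel to the $i$-th axis. Then $|g(u',\varepsilon)-g(u,\varepsilon)|\ge\|u'-u\|/j$ for all small $\varepsilon$, which is impossible. Hence each $E_j^\pm$ has measure zero, by (S1).

The limit of $\partial g/\partial u_i$ exists for every $u$, by (S3). The set where it is nonzero is semialgebraic and is covered by the sets $E_j^\pm$. It therefore has measure zero, and by (S1) it misses a smaller box. This proves the claim.

Apply the claim finitely many times, starting from the components of (5), and choose $u_0$ in the last box. This gives (b). ∎

System (4) consists of at most $2r$ quadratic equations in equally many unknowns. The next lemma restricts the Taylor series of the solution of any such system. We write $[g]_e$ for the homogeneous part of degree $e$ in the Taylor series of $g$ at $u_0$, regarded as a form in the displacement $u-u_0$.

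**Lemma 2:**
*Let $y(u)\in\mathbb R^M$ be an analytic solution near $u_0$ of $M$ equations of degree at most two in $(u,y)$, whose Jacobian with respect to $y$ is nonsingular. For an integer $p\ge1$, let $J$ be the ideal generated by the forms*

$$
[y_i]_e,\qquad i=1,\dots,M,\quad e=p+1,\dots,2p.
$$

*Then $[Q(u,y(u))]_m\in J$ for every polynomial $Q$ of degree at most two and every $m>2p$.*

**Proof:**
Translate so that $u_0=0$ and $y(0)=0$. After multiplication by the inverse of the Jacobian at the origin, the equations read

$$
y=Bu+R(u,y), \tag{6}
$$

where $B$ is a matrix and $R$ is a vector of quadratic forms.

We show by induction that $[y_i]_e\in J$ for all $e>p$. For $e\le2p$ this holds by definition. For $e>2p$, equation (6) expresses $[y_i]_e$ as a linear combination of products of two homogeneous parts of coordinates of $(u,y)$. The two degrees are positive and sum to $e$, so the larger lies strictly between $p$ and $e$. The corresponding factor is zero if it comes from $u$, and lies in $J$ by induction if it comes from $y$.

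The same argument applies to the quadratic terms of $Q$. Its linear terms contribute only multiples of the forms $[y_i]_m$. ∎

Let $h_e=\binom{d+e-1}{e}$ be the dimension of the space of forms of degree $e$ in $d$ variables. Then $d^e/e!\le h_e\le d^e$.

**Lemma 3:**
*Let $1\le p<m/2$ and $H=Kh_m$. In the space $\mathbb R^H$ of $K$-tuples of forms of degree $m$, there is a closed set $Z$ of measure zero which contains at most $2^{H/2}$ of the $2^H$ tuples with coefficients in $\{0,1\}$, and which has the following property. If (3) produces a polynomial map $F$ of degree $m$ whose part of degree $m$ lies outside $Z$, then*

$$
r\ \ge\ \frac{1}{80\,p\,m!}\,\min\{Kd^{\,m-2p},\ d^{\,p+1}\}. \tag{7}
$$

**Proof:**
Let $\Sigma_M$ be the set of tuples

$$
\Big(\sum_{e=p+1}^{2p}\ \sum_{i=1}^{M}G_{ei}\,C_{jei}\Big)_{j=1,\dots,K},
$$

where the $G_{ei}$ are forms of degree $e$ and the $C_{jei}$ are forms of degree $m-e$. These sets increase with $M$. Each is the image of a quadratic map in

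$$
\Delta(M)=M\sum_{e=p+1}^{2p}(h_e+Kh_{m-e})\ \le\ Mp\,(d^{2p}+Kd^{\,m-p-1})
$$

real parameters.

By Lemmas 1(a) and 2, $[Q(u,\xi_\varepsilon(u))]_m\in\Sigma_{2r}$. By Lemma 1(b), $[F]_m$ lies in the closure of $\Sigma_{2r}$. Since $F$ has degree $m$, the tuple $[F]_m$ is its part of degree $m$, whatever $u_0$ may be.

Let $M^*$ be the largest integer with $\Delta(M^*)\le H/20$, and let $Z$ be the closure of $\Sigma_{M^*}$. It has measure zero by (S2). If $[F]_m\notin Z$, then $2r>M^*$, and so

$$
2rp\,(d^{2p}+Kd^{\,m-p-1})>\frac{H}{20}\ge\frac{Kd^m}{20\,m!}.
$$

This implies (7).

It remains to count the zero-one points of $Z$. If $M^*=0$ there is only one, so assume $\Delta=\Delta(M^*)\ge1$. Warren (1968) proved that $H\ge\Delta$ real polynomials of degree at most two in $\Delta$ variables take at most $(8\mathrm eH/\Delta)^\Delta$ sign patterns with no zero entry. Apply this to the coordinates of the parametrization, each reduced by $1/2$. Every zero-one point of $Z$ is a limit of image points, so distinct such points yield distinct sign patterns. Warren's bound is increasing in $\Delta$ for $\Delta\le H$. Their number is therefore at most $(160\,\mathrm e)^{H/20}<2^{H/2}$. ∎

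**Theorem 2:**
*For each $m\ge3$ there are constants $c_m>0$ and $n_m$ such that the following hold for $n\ge n_m$.*

*(a) Almost every polynomial $f$ of degree $m$ in $n$ variables satisfies $\nu(f)\ge c_mn^{\lceil m/3\rceil}$. So do all but a fraction $2^{-H/2}$ of the forms of degree $m$ with coefficients in $\{0,1\}$, where $H=\binom{n+m-1}{m}$.*

*(b) For each $0\le\kappa\le n$, the class $\mathcal C(n,m,\kappa)$ contains a problem for which every exact reformulation has at least $c_m\Psi(n,m,\kappa)$ new variables. This problem is polynomial, has integer coefficients, and has linearly independent active gradients at every feasible point.*

**Proof:**
Put $p=\lfloor m/3\rfloor$, so that $1\le p<m/2$.

(a) An exact reformulation produces $f$, with $u=z$, $\xi=w$ and $Q=q_0$. Apply Lemma 3 with $K=1$ and $d=n$, and note that $\min\{m-2p,\,p+1\}=\lceil m/3\rceil$.

(b) Let $K=1+\lfloor\kappa/2\rfloor$ and $d=n-K+1\ge n/2$. Choose a tuple $(F_0,\dots,F_{K-1})\notin Z$ of forms with coefficients in $\{0,1\}$. With $z=(u,v)\in\mathbb R^d\times\mathbb R^{K-1}$, consider

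$$
\min\ F_0(u)+\sum_{j=1}^{K-1}v_j
$$

subject to

$$
u\in[-1,1]^d,\qquad F_j(u)\le v_j\le h_m+1,\quad j=1,\dots,K-1 .
$$

This problem belongs to $\mathcal C(n,m,\kappa)$. Since $F_j\le h_m$ on the box, at most one of the two bounds on each variable is active. The active gradients thus form a triangular system and are independent.

Take an exact reformulation with $N$ new variables. Fix $u\in(-1,1)^d$ and minimize over $\xi=(v,w)$. By exactness, a minimizer exists, and every minimizer satisfies

$$
v_j=F_j(u)\quad(j\ge1),\qquad q_0-\sum_{j\ge1} v_j=F_0(u).
$$

The tuple is therefore produced with $r=N+K-1$.

Since $K\ge(\kappa+1)/2$ and $\kappa+1\le2n$, the right side of (7) is at least $\Psi$ times a positive constant depending only on $m$. Also $K-1\le\Psi/n$. The assertion follows for large $n$. ∎

Theorems 1 and 2 match up to factors depending only on $m$. The cases $\kappa=n$ and $\kappa=0$ give the two orders stated in the abstract.

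*Remark 2:* Step 3 of Theorem 1 achieves something that rewriting each function separately cannot. Take $K=n^{\lceil m/2\rceil}$ generic forms $F_j$ of degree $m$, and the constraints $F_j(z)\le b_j$, $\|z\|^2\le1$, with generic $b_j>0$. By Sard's theorem at most $n$ of the constraints $F_j\le b_j$ are active at any point. Suppose a reformulation expresses every $F_j$ as a quadratic function of $(z,w)$ on its feasible set. With its objective replaced by zero, it produces $(F_j)$ near the origin. Lemma 3 with $p=\lceil m/2\rceil-1$ then gives $N=\Omega(n^{\lceil m/2\rceil})$. For $m=5$ and all $m\ge7$, Theorem 1 has a smaller exponent.

The cube root law persists when the degree is allowed to grow.

**Theorem 3:**
*Let $n\ge1$, $m\ge3$ and $D=\binom{n+m}{m}$. Every polynomial $f$ of degree at most $m$ in $n$ variables satisfies*

$$
\nu(f)\le\min\left\{8mn^3D^{1/3},\ \ 6\big\lceil(m+1)^{1/3}\big\rceil^n\right\},
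$$

*and almost every such $f$ satisfies $\nu(f)\ge\frac12(D^{1/3}-n-2)$. In particular, for fixed $n$ and large $m$ the worst case is $\Theta(m^{n/3})$.*

**Proof:**
For the upper bounds we exhibit admissible pairs with $A'=A$ and use (2). The first construction is a three-part analogue of the splitting of monomials in Lovett (2011).

Regard a monomial as a nondecreasing word of variable indices. If the word has length $e$, first letter $i$ and last letter $j$, give it the weight $\binom{e+j-i}{e}$. This is the number of nondecreasing words of length $e$ with letters between $i$ and $j$. The empty word has weight one.

Put $\tau=D^{1/3}$, and let $A_0$ be the set of monomials of degree at most $m$ and weight at most $\tau$. Counting by $(e,i,j)$ gives $|A_0|\le1+mn^2\tau$. Set $A=A_0\cdot\{1,z_1,\dots,z_n\}$. Both sets are closed under taking divisors, and $|A|\le4mn^3\tau$.

Given a word of length at most $m$, remove its shortest prefix of weight greater than $\tau$, and then do the same to the remainder. Each removed prefix belongs to $A$. If at either stage there is no such prefix, the remaining word belongs to $A_0$ and we stop. Otherwise we obtain three pieces. Concatenation is injective on triples of nondecreasing words with the same lengths and letter ranges as these pieces, so the three weights have product at most $D$. The last piece therefore has weight at most $\tau$. In all cases the word lies in $AAA$, which proves the first bound.

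For the second bound, let $\beta=\lceil(m+1)^{1/3}\rceil$ and

$$
A=\{z^{\beta^i\alpha}:\ \alpha\in\{0,\dots,\beta-1\}^n,\ i=0,1,2\}.
$$

Writing exponents in base $\beta$ shows that $AAA$ contains all monomials of degree at most $m$. A member with $|\alpha|\ge2$ factors by splitting $\alpha$. The remaining nonlinear members factor as $z_j^{\beta^i}=z_j^{(\beta-1)\beta^{i-1}}z_j^{\beta^{i-1}}$. The pair is thus admissible, and $|A|\le3\beta^n$.

For the lower bound, let $f$ have a reformulation with $N$ new variables. Apply Lemma 1 with $Q=q_0$, and write (4) in the form (6). Pad it to $M=2N$ unknowns with equations $y_i=0$. By recursion in (6), the Taylor polynomial of order $m$ of $q_0(u,\xi_\varepsilon(u))$ depends polynomially on $u_0$ and on the coefficients of $B$, $R$ and the translated $q_0$. The number of these parameters is at most

$$
n+(M+1)\binom{n+M+2}{2}\le(n+2N+2)^3 .
$$

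By Lemma 1(b), $f$ lies in the closure of the image of this parametrization. If $(n+2N+2)^3<D$, that closure has measure zero by (S2). ∎

For cubics the answer can be given instance by instance. The *real slice rank* $\sigma(g)$ of a cubic form $g$ is the least codimension of a real linear subspace on which $g$ vanishes. Equivalently, it is the least number of terms in an expression $g=\sum_i\ell_i\pi_i$ with real linear forms $\ell_i$ and real quadratic forms $\pi_i$.

**Theorem 4:**
*If $f$ has degree at most three and $f_3$ is its cubic part, then $\nu(f)=\sigma(f_3)$.*

**Proof:**
Given $f_3=\sum_i\ell_i\pi_i$, the equations $w_i=\pi_i(z)$ make the objective quadratic. Hence $\nu(f)\le\sigma(f_3)$.

Conversely, take a reformulation with $N$ new variables, and apply Lemma 1 with $u=z$, $\xi=w$, $Q=q_0$ and $m=3$. Fix $\varepsilon$, write $y=(\xi,\lambda)$, and set

$$
\mathcal L(u,y)=q_0-\varepsilon c^T\xi+\sum_{i\in I}\lambda_i(q_i-\varepsilon b_i),\qquad V_\varepsilon(u)=\mathcal L(u,y_\varepsilon(u)).
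$$

System (4) says that $\nabla_y\mathcal L(u,y_\varepsilon(u))=0$. Let $\bar y(u)$ be the first order Taylor polynomial of $y_\varepsilon$ at $u_0$. By stationarity,

$$
\mathcal L(u,\bar y(u))-V_\varepsilon(u)=O(\|\bar y(u)-y_\varepsilon(u)\|^2)=O(\|u-u_0\|^4).
$$

Thus $[V_\varepsilon]_3$ is the cubic part of $\mathcal L(u,\bar y(u))$. Since $\bar y$ is affine, only the $|I|\le N$ terms $\lambda_iq_i$ contribute, and each contributes a linear form times a quadratic form. Therefore $\sigma([V_\varepsilon]_3)\le N$.

By (4), $V_\varepsilon=q_0(u,\xi_\varepsilon)-\varepsilon c^T\xi_\varepsilon$, so Lemma 1(b) gives $[V_\varepsilon]_3\to f_3$. The cubic forms of slice rank at most $N$ form a closed set, because the subspaces of a given dimension form a compact space. Hence $\sigma(f_3)\le N$. ∎

*Remark 3:* The lower bounds of Theorems 2–4 remain valid if the reformulation also has any finite number of integer variables, and these are not counted. For each integer assignment, the parameters $u$ at which it attains the optimal value form a semialgebraic set, since that value is a polynomial in $u$. Countably many of these sets cover $U$, so one has interior points. Fixing that assignment gives a problem (3) that produces the same map.

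## IV. EXAMPLES

*1. A Dense Polynomial of Degree Six*

Let $n=100$ and $m=6$, and minimize a polynomial over a box. The three constructions reach the form (P3) with the following numbers of new variables.

| Construction | New variables |
|---|---:|
| All nonlinear monomials | 1,705,904,645 |
| Monomials of degree two and three | 176,750 |
| Formula (2) with $a=a'=2$ | 10,100 |

The last figure consists of 5,050 quadratic monomials and 5,050 variables $s_\mu$. By Theorem 2, its quadratic growth in $n$ cannot be improved. The same theorem shows that quadratic growth is already unavoidable in degree four.

*2. A Sum of Cubes*

Let $f=z_1^3+\dots+z_n^3$. The identity

$$
z_1^3+z_2^3=(z_1+z_2)(z_1^2-z_1z_2+z_2^2)
$$

gives $\sigma(f)\le\lceil n/2\rceil$. Suppose $f=\sum_{i=1}^{s}\ell_i\pi_i$ with $2s<n$. The $2s$ forms $\ell_i,\pi_i$ then have a common nonzero complex root. The gradient $(3z_1^2,\dots,3z_n^2)$ vanishes at that root, which is impossible. By Theorem 4, exactly $\lceil n/2\rceil$ new variables are needed.

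*3. A Cubic Associated with a Graph*

For a simple graph $G$ with vertices $1,2,\dots$, let

$$
f_G=\sum_{\{i,j\}\in E(G)}x_ix_jy_{ij}.
$$

We show that $\nu(f_G)$ is the vertex cover number of $G$. The argument follows those used for the slice rank of tensors by Sawin and Tao (2016) and Bläser *et al.* (2021).

Setting $x_i=0$ on a vertex cover makes $f_G$ vanish. Conversely, let $f_G$ vanish on a subspace $W$ of codimension $s$. Multiplying $x_i$ by $t^{2^i}$ and $y_{ij}$ by $t^{-2^i-2^j}$ leaves $f_G$ unchanged. These exponents are distinct. A basis of $W$ in echelon form, with the coordinates ordered by exponent, therefore shows that the scaled copies of $W$ converge to a coordinate subspace of codimension $s$ as $t\downarrow0$.

The form $f_G$ vanishes on this limit, so each of its monomials contains one of the $s$ coordinates set to zero. Replacing any chosen $y_{ij}$ by $x_i$ gives a vertex cover of size at most $s$.

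Theorem 4 now proves the claim. Consequently, computing the least number of new variables over all exact reformulations is NP-hard, even for cubic objectives over a box.

## V. CONCLUSIONS

For compact RCRP problems of fixed degree with at most $\kappa\le n$ active nonquadratic constraints, the number of new variables needed to reach the form (P4) has been determined up to a factor depending only on the degree. The saving over monomial substitution comes from letting a variable stand for a whole quadratic expression, and from reusing variables in different parts of the feasible set. No other exact reformulation, even one with integer variables, improves the order further.

These results concern dimension only. The constructions do not reduce the number of coefficients, and the covering step may introduce many constraints. For problems with arbitrarily many simultaneously active constraints, the worst case lies between the orders $n^{\lfloor m/3\rfloor+1}$ and, for polynomial data, $n^{\lceil m/2\rceil}$. The first degree in which this question remains open is five.
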